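# Implicit Bias of Deep ReLU and Leaky ReLU Networks: Local Margin Maximization Guarantees Generalization Exactly up to Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a homogeneous network is biased towards solutions of a max-margin problem. For two-layer networks, the optimality conditions of this problem imply good generalization in many settings. We determine how far this explanation extends in depth. We study local maxima of the normalized margin that remain local maxima when neurons are added. For three-layer ReLU and leaky ReLU networks, all of them have a margin bounded below in terms of the best two-layer margin, whatever the width, dimension and sample size. They therefore generalize. At every depth of four or more this fails, for ReLU and for leaky slopes up to $1/7$. On a fixed distribution in $\mathbb R^4$ with linear margin $1/2$, and for arbitrarily large samples, there are such maxima with test error close to $1/2$, and they attract gradient descent with a constant step size. An arbitrarily small, correctly labeled contamination produces such maxima for a broad class of distributions.

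## 1 Introduction

Overparameterized networks can fit a training set in many ways, and the optimizer chooses among them. For classification with ReLU networks, the most general description of this choice is margin maximization: once gradient flow fits the data, it converges in direction to a Karush–Kuhn–Tucker (KKT) point of a max-margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020).

With two layers, much is known about the resulting networks. On nearly-orthogonal data they have low stable rank (Frei et al., 2023a; Kou, Chen and Gu, 2023), and the KKT conditions alone can imply small test error (Safran et al., 2022; Frei et al., 2023b). On arbitrary data, a local maximum that cannot be improved by adding neurons is a global maximum. For deeper networks, rank and generalization bounds are available for global maxima (Wei et al., 2019; Timor et al., 2023), which a local method need not find. This leads to the following question.

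> *At which depths does local maximization of the margin force a wide network to generalize?*

We call a local maximum *wide* if it remains one in every wider architecture. This excludes both saddle points and traps caused by a shortage of neurons. Our results are as follows.

- **Three layers.** Suppose some two-layer network has margin $\gamma_0$. Every wide local maximum then has margin at least $\alpha\gamma_0$ for leaky ReLU with slope $\alpha$, and at least an explicit positive function of $\gamma_0$ for ReLU. Its test error is $O(n^{-1/2})$, uniformly in width and dimension.
- **Four or more layers.** There are wide local maxima that ignore a large-margin linear feature, memorize the sample and predict at about chance level. All their layers have stable rank at most $2.01$.
- **Gradient descent.** At depth three, every direction whose margin is below our bound is unstable in a wider network. From depth four on, the bad maxima attract an open set of initializations however wide the network is made.

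## 2 Related Work

**Implicit bias in homogeneous networks.** Schechtman and Schreuder (2025) characterized the limit directions of gradient descent on non-smooth networks, assuming that the normalized margin stays away from zero. Cai et al. (2025) treated nearly homogeneous networks. Vardi, Shamir and Srebro (2022) showed that the limit of gradient flow need not be a local maximum. Telgarsky (2022) showed that randomly initialized two-layer networks avoid certain bad KKT points. Kornowski et al. (2023) and Drabik et al. (2026) studied optimal and locally optimal univariate two-layer classifiers.

**Local optima of wide networks.** Certifying global optimality by trying to add a neuron goes back to Bengio et al. (2005); see also Bach (2017) and Chizat and Bach (2020). Haeffele and Vidal (2017) extended this idea to sums of parallel subnetworks whose regularizer has the same degree of homogeneity as the network. The squared norm has this property only at depth two. Liu et al. (2020) found empirically that adversarial initialization leads to interpolating networks that generalize poorly.

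## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The stable rank is $\operatorname{sr}(W)=\|W\|_F^2/\|W\|_2^2$. The training set is $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$, and all inputs satisfy $\|x\|\le1$.

**Fully connected network.** For $\theta=(W_1,\dots,W_L)$ and $\alpha\in[0,1)$, let
$$f(\theta,x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(z)=\max\{\alpha z,z\}.$$
The test error is $\Pr[yf(\theta,x)\le0]$. A *teacher* is a finite sum $F(x)=\sum_jc_j\sigma(\langle u_j,x\rangle)$ with $\|u_j\|=1$ and $\sum_j|c_j|\le1$.

**Margins.** Put
$$q(\theta)=\min_iy_if(\theta,x_i),\qquad M(\theta)=\frac{q(\theta)}{\|\theta\|^L},\qquad \gamma(\theta)=\frac{q(\theta)}{\prod_l\|W_l\|_F}.$$
By homogeneity, a point $\theta$ with $q(\theta)>0$ locally maximizes $M$ exactly when it locally minimizes the norm on $\{q\ge q(\theta)\}$. Its layers then have equal norms, so $\gamma=L^{L/2}M$.

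**Definition 3.1.** A *widening* of $\theta$ appends hidden neurons whose incoming and outgoing weights are zero. We call $\theta$ a *wide local maximum* if $q(\theta)>0$ and every widening of $\theta$ is a local maximum of $M$.

**Gradient descent.** We run gradient descent on $\frac1n\sum_i\ell(y_if(\theta,x_i))$, where $\ell(z)=\log(1+e^{-z})$, with a constant step size $\eta\in(0,1]$. Gradients are computed by backpropagation with a fixed value $\sigma'(0)\in[\alpha,1]$.

## 4 Main Results

**Theorem 4.1 (Three-layer networks).** *Let $L=3$, and let $F$ be a teacher with $y_iF(x_i)\ge\gamma_0>0$ for all $i$. Define*
$$\underline\gamma=\alpha\gamma_0\ \text{ if }\alpha>0,\qquad \underline\gamma=\frac{\gamma_0^2}{8}\Big(\frac{\gamma_0}{33}\Big)^{\min\{d,\,256/\gamma_0^2\}}\ \text{ if }\alpha=0.$$

- *Every wide local maximum satisfies $\gamma(\theta)\ge\underline\gamma$ and $\operatorname{sr}(W_1)\operatorname{sr}(W_2)\le\underline\gamma^{-2}$.*
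- *Suppose the sample is i.i.d. and $yF(x)\ge\gamma_0$ almost surely. With probability at least $1-\delta$, all wide local maxima of all widths have test error at most*
$$\frac7{\underline\gamma\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$
- *If $0<\gamma(\theta)<\underline\gamma$, then some widening of $\theta$ is unstable. That is, there is $M^+>M(\theta)$ such that every neighborhood of this widening contains a point $\theta'$ for which gradient descent from any large multiple of $\theta'$ satisfies $\lim_tM(\theta^{(t)})\ge M^+$.*

**Remark 4.2.** Suppose one input coordinate is the constant $1/2$, and some network of any depth has $\gamma\ge\gamma^*>0$. Then there is a teacher whose margin depends only on $\gamma^*$ and $\alpha$. Indeed, normalize the layers and delete the singular values of $W_1$ that are at most $\gamma^*/2$. This leaves a 1-Lipschitz function of at most $4/\gamma^{*2}$ variables, vanishing at zero, with margin $\gamma^*/2$. Such functions form a compact class. By universal approximation, finitely many two-layer networks with biases approximate all of them within $\gamma^*/4$. So at depth three, the worst wide local maximum is controlled by the global maximum alone.

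Call a distribution $\mathcal D_0$ *admissible* if:

1. both labels have positive probability;
2. the input has a density on the unit sphere of a hyperplane through the origin;
3. any two inputs in the support have a positive inner product.

The hyperplane can always be supplied by appending a zero coordinate.

**Theorem 4.3 (Four or more layers).** *Let $L\ge4$, $\alpha\in[0,1/7]$, $d\ge4$ and $\varepsilon\in(0,1/10]$. Let $\mathcal D_0$ be admissible, and let $x_+\ne x_-$ lie in the supports of its two classes. There is a distribution $\mathcal D=(1-\varepsilon)\mathcal D_0+\varepsilon\mathcal D'$, with $\|x-x_y\|\le\varepsilon$ almost surely under $\mathcal D'$, that has the following property. For a sample of size $n=2^{k^2+k}$, with probability tending to one as $k\to\infty$:*

- *There is a wide local maximum $\theta$ with test error at least $1/2-\varepsilon$.*
- *It satisfies $\gamma(\theta)\le1/n$ and $\operatorname{sr}(W_l)\le2.01$ for all $l$.*
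- *For each widening of $\theta$, there is an open set of initializations, containing all large multiples of that widening, from which gradient descent drives the loss to zero and $M(\theta^{(t)})$ to $M(\theta)$. Every limit direction is a wide local maximum with $W_1(x_+-x_-)=0$.*

**Corollary 4.4 (Depth threshold).** *Let $\alpha\le1/7$ and $L\ge2$. The largest test error of a wide local maximum tends to zero in probability on every distribution with a positive linear margin if and only if $L\le3$.*

*Proof.* A linear function is a multiple of a teacher, since $\sigma(z)-\sigma(-z)=(1+\alpha)z$. Theorem 4.1 therefore covers $L=3$, and Appendix A also covers $L=2$.

For $L\ge4$, let $x=(\xi_1,\xi_2,\xi_3,0)$ be uniform on the unit vectors with $\xi_1\ge0.8$ and $|\xi_3|\ge1/2$, and let $y=\operatorname{sign}\xi_3$. This distribution is admissible. Apply Theorem 4.3 with $x_\pm=(0.8,0,\pm0.6,0)$. The resulting $\mathcal D$ has linear margin $1/2$. ∎

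**Remark 4.5.** In this example every limit direction in the third item ignores $\xi_3$. By symmetry, its test error is at least $(1-\varepsilon)/2$. The attracting set may be very small, and we do not claim that a standard random initialization is likely to reach it.

**Comparison with previous work.** Frei et al. (2023a) and Kou et al. (2023) describe two-layer networks on nearly-orthogonal data. Theorem 4.1 allows a further trained layer and arbitrary data, but it assumes local optimality. Vardi et al. (2022) separate KKT points from local and global maxima. Theorem 4.3 shows that, from depth four on, even local optimality, unlimited width and low stable rank together do not imply generalization. A general guarantee for such networks must use the initialization or some other source of global information.

## 5 Overview of Proof Techniques

### 5.1 Analysis of Added Neurons

New first-layer neurons can compute a teacher and feed it to the second layer. At depth three, each second-layer neuron acts on the output with a fixed sign. The new signal can therefore help all training points at once.

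Let $o_k$ be the output weights and $z_k$ the second-layer preactivations. Set $g_{ik}=1$ if $z_k(x_i)>0$, and $g_{ik}=\alpha$ otherwise.

**Lemma 5.1.** *In the setting of Theorem 4.1, let $\theta$ be a wide local maximum with $q(\theta)=1$, and let $\Lambda=\sum_ko_k^2$. For all $\pi_k\ge0$,*
$$\gamma_0\Lambda\min_i\sum_ko_k^2\pi_kg_{ik}\le\Big(\sum_ko_k^2\pi_k^2\Big)^{1/2}.$$

### 5.2 Analysis of an Eight-Point Trap

At depth four, a second-layer neuron can act with opposite signs on two points of the same class. We use this to cancel the benefit of the label direction.

Let $p=L-2\ge2$. Fix orthonormal vectors $e_0,\dots,e_3$ and numbers $\mu>\Delta_1>\Delta_2>0$. For $\rho\in(0,1/10]$, put $s=\mu\rho^p/\sqrt2$. The *trap* $\mathcal G_\rho$ consists of the eight points
$$x=\mu e_0+s(a_1e_1+a_2e_2)+y_a\Delta e_3,\qquad a\in\{\pm1\}^2,\quad\Delta\in\{\Delta_1,\Delta_2\},$$
with labels $y_a=a_1a_2$. The direction $e_3$ separates these points easily. Our networks solve the small XOR problem in the directions $e_1,e_2$ instead.

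Let $Px=(\langle x,e_0\rangle,\langle x,e_1\rangle,\langle x,e_2\rangle)$, $S=\operatorname{diag}(\rho,1,1)$, $\kappa=\sqrt{2+\rho^2}/2$, and
$$U=\begin{pmatrix}1/2&1/\sqrt2&0\\1/2&-1/\sqrt2&0\\1/2&0&1/\sqrt2\\1/2&0&-1/\sqrt2\end{pmatrix},\qquad U^\top U=I.$$
Define the *core weights* $V=(V_1,\dots,V_L)$ by
$$V_1=SP,\qquad V_l=S\ \ (1<l<p),\qquad V_p=US.$$
For $b\in\{\pm1\}^2$, row $b$ of $V_{p+1}$ is $\frac\kappa2(b_1,-b_1,b_2,-b_2)$, and entry $b$ of $V_L$ is $\kappa y_b$.

For given widths, let $\mathcal O_\rho$ consist of the networks $W_l=Q_lV_lQ_{l-1}^\top$ such that:

- $Q_0=I$, $Q_L=1$, and $Q_l^\top Q_l=I$ for all $l$;
- $Q_lS^lPx\ge0$ entrywise for all $1\le l<p$ and $x\in\mathcal G_\rho$;
- $Q_p$ and $Q_{p+1}$ have nonnegative entries, and hence at most one nonzero entry per row.

This set is compact, and membership is preserved by widening. Its elements have norm $\|V\|$. As computed in Appendix B, they satisfy $yf=q_\rho:=\sqrt2\kappa^2(1-\alpha)s$ on the trap.

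**Proposition 5.2.** *Let $\alpha\le1/7$. Every $\theta^\circ\in\mathcal O_\rho$ has a neighborhood in which the conditions $\|\theta\|\le\|V\|$ and $yf(\theta,x)\ge q_\rho$ on $\mathcal G_\rho$ imply $\theta\in\mathcal O_\rho$.*

The proof constructs a dual certificate of the kind used for two-layer networks, with one set of multipliers serving all layers.

### 5.3 Analysis of Memorization

The choice of $Q_1$ costs nothing and does not affect the outputs on the trap. Away from the trap, it provides enough freedom to memorize a sample. Write $Px=(\xi_0,\xi_1,\xi_2)$.

**Lemma 5.3.** *Suppose that under $\mathcal D_0$ we have $\xi_0>0$ and $\xi_2=0$, and that $\xi_1/\xi_0$ has no atoms. Let $T$ be a finite labeled set consisting of:*

1. *points with $\xi_0>0$, $\xi_2=0$ and distinct nonzero ratios $\xi_1/\xi_0$;*
2. *points with $y\xi_1\xi_2>0$.*

*For all sufficiently small $\rho$, some $\theta\in\mathcal O_\rho$ of suitable widths satisfies $yf>q_\rho$ on $T$ and has error at least $(1-\varepsilon)/2$ under $\mathcal D_0$.*

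### 5.4 Analysis of Gradient Descent

**Lemma 5.4.** *Fix the data and the widths, and regard $M$ as a function on the unit sphere.*

1. *Suppose $M(u)>0$ and $u$ is not a local maximum. There is $M^+>M(u)$ such that every neighborhood of $u$ contains a direction from whose large multiples gradient descent has $\lim_tM(\theta^{(t)})\ge M^+$.*
2. *Suppose $A$ is compact, $M=M^*>0$ on $A$, and $M<M^*$ on a neighborhood of $A$ with $A$ removed. From every initialization of sufficiently large norm and direction sufficiently near $A$, the loss tends to zero and all limit directions lie in $A$.*

## 6 Conclusion and Future Work

For ReLU and small leaky slopes, local margin maximization in wide networks guarantees generalization through depth three and no further. Several questions remain open. Our trap does not cover slopes above $1/7$, and our bound for three-layer ReLU networks is not polynomial in $\gamma_0$. It would also be useful to identify properties of a data distribution that exclude bad wide local maxima at all depths. By Theorem 4.3, such properties cannot be robust to small contamination of an admissible distribution.

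## References

- Aubin, Cellina (1984). *Differential Inclusions.* Springer.
- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR.*
- Bengio, Le Roux, Vincent, Delalleau, Marcotte (2005). Convex neural networks. *NeurIPS.*
- Bolte, Pauwels (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*
- Cai, Zhou, Wu, Mei, Lindsey, Bartlett (2025). Implicit bias of gradient descent for non-homogeneous deep networks. *ICML.*
- Chizat, Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT.*
- Davis, Drusvyatskiy, Kakade, Lee (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*
- Drabik, Lewis, Puch, Boursier, Hofman, Englert, Lazić (2026). Minimal-norm univariate two-layer ReLU classification: exact solutions and global optimality with skip connections. arXiv:2609.28438.
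- Frei, Vardi, Bartlett, Srebro, Hu (2023a). Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR.*
- Frei, Vardi, Bartlett, Srebro (2023b). Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. *COLT.*
- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. *COLT.*
- Haeffele, Vidal (2017). Global optimality in neural network training. *CVPR.*
- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. *NeurIPS.*
- Josz, Lai (2023). Lyapunov stability of the subgradient method with constant step size. *Math. Program.*
- Kornowski, Yehudai, Shamir (2023). From tempered to benign overfitting in ReLU neural networks. *NeurIPS.*
- Kou, Chen, Gu (2023). Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. *NeurIPS.*
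- Liu, Papailiopoulos, Achlioptas (2020). Bad global minima exist and SGD can reach them. *NeurIPS.*
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR.*
- Mohri, Rostamizadeh, Talwalkar (2018). *Foundations of Machine Learning*, 2nd ed. MIT Press.
- Safran, Vardi, Lee (2022). On the effective number of linear regions in shallow univariate ReLU networks. *NeurIPS.*
- Schechtman, Schreuder (2025). The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668.
- Telgarsky (2022). Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789.
- Timor, Vardi, Shamir (2023). Implicit regularization towards rank minimization in ReLU networks. *ALT.*
- Vardi, Shamir, Srebro (2022). On margin maximization in linear and ReLU networks. *NeurIPS.*
- Wei, Lee, Liu, Ma (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS.*

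## Appendix A. Margin of Three-Layer Networks

Rescaling neurons and layers preserves $f$. At a local maximum with $q=1$, row $k$ of $W_2$ therefore has norm $|o_k|$, and each layer has squared norm $\Lambda$. Hence $\gamma(\theta)=\Lambda^{-3/2}$.

**Proof of Lemma 5.1.** Let $v=(o_k\pi_k)_k$, which we may assume is nonzero, and let $\tau>0$. For each term of $F$, add a first-layer neuron with incoming weights $\sqrt{\tau|c_j|\|v\|}\,u_j$ and outgoing weights $\operatorname{sign}(c_j)\sqrt{\tau|c_j|/\|v\|}\,v$. The squared norm increases by at most $2\tau\|v\|$, and $z_k$ becomes $z_k+\tau o_k\pi_kF$.

For small $\tau$, each term $y_io_k\sigma(z_k(x_i))$ increases by at least $\tau\gamma_0o_k^2\pi_kg_{ik}$. Thus $q\ge1+\tau G$, where $G=\gamma_0\min_i\sum_ko_k^2\pi_kg_{ik}$. Local maximality gives
$$(1+\tau G)^2\le\big(1+2\tau\|v\|/(3\Lambda)\big)^3.$$
Letting $\tau\to0$ yields $\Lambda G\le\|v\|$. ∎

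**Proof of Theorem 4.1.** For $\alpha>0$, take $\pi_k=1$. This gives $\alpha\gamma_0\Lambda^2\le\sqrt\Lambda$, which is the margin bound.

Now let $\alpha=0$, put $r=\gamma_0/4$, and discard the neurons with $o_k=0$. The matrix $W_1/\sqrt\Lambda$ has at most $\min\{d,16/r^2\}$ singular values above $r/4$. Cover the unit ball of the corresponding right singular subspace by balls of radius $r/4$. This partitions the inputs into
$$N\le(1+8/r)^{\min\{d,16/r^2\}}\le(33/\gamma_0)^{\min\{d,256/\gamma_0^2\}}$$
cells, with $\|W_1(x-x')\|\le r\sqrt\Lambda$ inside each cell. The functions $\hat z_k=z_k/(|o_k|\sqrt\Lambda)$ are bounded by one and vary by at most $r$ on each cell.

Put $b=1/(2\sqrt\Lambda)$. Since $|f(\theta,x_i)|\ge1$,
$$2b\le\sum_ko_k^2\sigma(\hat z_k(x_i))\le r\sum_{k:\,\hat z_k(x_i)>0}o_k^2+\sum_{k:\,\hat z_k(x_i)>r}o_k^2 .$$
So for each $i$, either the first sum on the right is at least $b/r$, or the second is at least $b$.

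For each cell $C$ containing a point $x_i$ of the second kind, choose numbers $\pi_k^C\in[0,1]$, supported on $\{k:\hat z_k(x_i)>r\}$, with $\sum_ko_k^2\pi_k^C=b$. These neurons are active on all of $C$. Set $\pi_k=1+r^{-1}\max_C\pi^C_k$, with an empty maximum equal to zero. Then
$$\min_i\sum_ko_k^2\pi_kg_{ik}\ge\frac br,\qquad\Big(\sum_ko_k^2\pi_k^2\Big)^{1/2}\le\sqrt\Lambda+\frac{\sqrt{Nb}}r.$$
Lemma 5.1 gives $2\sqrt\Lambda\le\sqrt\Lambda+\sqrt{Nb}/r$. Hence $\Lambda^{3/2}\le8N/\gamma_0^2$, as required.

The stable rank bound follows from $q\le\prod_l\|W_l\|_2$.

For the test error we use two known results.

- For a 1-Lipschitz positively homogeneous activation and inputs in the unit ball, depth-$L$ networks with all $\|W_l\|_F\le1$ have Rademacher complexity $\mathfrak R_n\le(\sqrt{2L\log2}+1)/\sqrt n$, regardless of width (Golowich et al., 2018, Theorem 1).
- With probability $1-\delta$, every function in this class with training margin at least $\underline\gamma$ has error at most $2\mathfrak R_n/\underline\gamma+\sqrt{\log(1/\delta)/(2n)}$ (Mohri et al., 2018, Theorem 5.8).

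These give the second item. The third follows from the first item and Lemma 5.4(1). ∎

For $L=2$, the classical argument adds $\tau F$ to the output at a cost of $2\tau$ in squared norm. With $q=1$ and $\|\theta\|^2=2\Lambda$, local maximality gives $1+\tau\gamma_0\le1+\tau/\Lambda$. Hence $\gamma(\theta)\ge\gamma_0$, and the same test error bound applies.

## Appendix B. Dual Certificate for the Trap

In Appendices B and C we divide the eight inputs by $s$, so the target margin is $\bar q=\sqrt2\kappa^2(1-\alpha)$. We write $\mathbb E$ for the average over the eight points.

A *gated unit* outputs $\omega(x)z(x)$ in place of $\sigma(z(x))$, where the gate $\omega$ is a fixed function on the trap. The *core* is the gated network with weights $V$ and the following gates.

- In layers $l<p$, all gates equal one.
- In layer $p$, the unit whose row of $U$ has entry $\pm1/\sqrt2$ in position $j\in\{1,2\}$ has gate $(2\pm\rho^2a_j)/(2+\rho^2)$.
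- In layer $p+1$, unit $b$ has gate $(1+\alpha)/2+(1-\alpha)\langle a,b\rangle/4$.

Units in one layer with the same gate have the same *type*.

Let $h^l$ be the output of layer $l$ of the core, with $h^0=x$, and let $\zeta=(\sqrt2,a_1,a_2)$. Then
$$Px=S^{-p}\zeta,\qquad h^l=S^{l-p}\zeta\ \ (1\le l<p),\qquad h^p=U\zeta.$$
The preactivations in layer $p$ are $(1\pm a_j)/\sqrt2$, and those in layer $p+1$ are $\kappa\langle a,b\rangle/\sqrt2$. In these two layers, a unit and a point with zero preactivation form a *kink pair*. At kink pairs the gate lies strictly between $\alpha$ and $1$, and elsewhere it equals $\sigma'$. It follows that the core has margin $\bar q$ at all eight points. It also follows that every network in $\mathcal O_\rho$ has hidden outputs $Q_lh^l$ and the same margin.

Put
$$\lambda=\frac{2\sqrt2}{1-\alpha},\qquad\chi=\frac{\sqrt2(1+\alpha)}{1-\alpha},\qquad\beta=(\rho^2/\sqrt2,a_1,a_2).$$
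Let $B^l(x)$ be the gradient of $\lambda y$ times the core output with respect to the preactivations of layer $l$. Backpropagation gives
$$B^L=\lambda y_a,\qquad B^{p+1}_b=\kappa\Big(\frac{\langle a,b\rangle}{\sqrt2}+\chi y_ay_b\Big),\qquad V_{p+1}^\top B^{p+1}=2\kappa^2U(0,a_1,a_2)^\top,$$
$$B^p=U\beta,\qquad B^l=S^{p-l}\beta\quad(l<p).$$
For a hidden layer $l$, define
$$\Psi_l(u)=\mathbb E\big[B^{l+1}\sigma(\langle u,h^{l-1}\rangle)\big].$$

**Lemma B.1.** *Let $\alpha\le1/7$ and $\rho\le1/10$.*

1. *For every $l$, $V_l=\mathbb E[B^l(h^{l-1})^\top]$.*
2. *We have $\|\Psi_l(u)\|\le\|u\|$. For $l<p$, equality holds exactly when $u$ is in the row space of $V_l$ and $\langle u,h^{l-1}\rangle\ge0$ on the trap. For $l\in\{p,p+1\}$, it holds exactly on the nonnegative multiples of the rows of $V_l$. In these cases $\Psi_l(V_l^\top w)=V_{l+1}w$, where for $l\ge p$ the vector $w\ge0$ has at most one nonzero entry.*
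3. *If $u\neq0$ attains equality and $\langle u,h^{l-1}(x)\rangle=0$, then $\langle\Psi_l(u),B^{l+1}(x)\rangle<0$.*
4. *Let $\omega$ be the gate of a type in layer $l$. If $u\ne0$ is orthogonal to the rows of $V_l$ of that type, then $\|\mathbb E[B^{l+1}\omega\langle u,h^{l-1}\rangle]\|<\|u\|$.*

*Proof.* The functions $1,a_1,a_2,a_1a_2$ are orthonormal on $\{\pm1\}^2$. In particular, $\mathbb E[\beta\zeta^\top]=S^2$ and $\mathbb E[\beta y_a\Delta]=0$. Item 1 follows by substitution. It implies the last assertion of item 2, because $\sigma(\langle V_l^\top w,h^{l-1}\rangle)=\langle w,h^l\rangle$ in the cases listed.

For a function $\phi$ of $a$, write $\phi_0,\dots,\phi_3$ for its coefficients in this basis. We treat the layers in turn, with $z=\langle u,h^{l-1}\rangle$ and $\phi=\sigma(z)$.

*Layers $l<p$.* Put $\varrho=\rho^{p-l+1}/\sqrt2$ and fix $\Delta$. Then
$$z=u_0/\varrho+u_1a_1+u_2a_2+z_3a_1a_2 .$$
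Here $z_3=0$ if $l>1$, and $\varrho z_3=u_3\Delta/\mu$ if $l=1$. The average over the four points with this $\Delta$ gives the vector $(\varrho\phi_0,\phi_1,\phi_2)$, up to the isometry $U$.

Since $\sigma$ is 1-Lipschitz,
$$\phi_1^2+\phi_2^2=\tfrac14\mathbb E_a(\phi(a)-\phi(-a))^2\le u_1^2+u_2^2.$$
Also $\sum_j\phi_j^2\le\mathbb E_az^2$, with equality only if $z\ge0$. Adding these inequalities with weights $1-\varrho^2$ and $\varrho^2$ gives
$$\varrho^2\phi_0^2+\phi_1^2+\phi_2^2\le u_0^2+u_1^2+u_2^2+\varrho^2z_3^2\le\|u\|^2.$$
Since $\Delta<\mu$, equality forces the conditions in item 2, and these conditions clearly suffice. Averaging over $\Delta$ proves item 2.

In item 3 we have $u_0>0$, and the inner product equals
$$\varrho u_0+u_1a_1+u_2a_2=(\varrho-1/\varrho)u_0<0.$$
Item 4 is vacuous for $l>1$. For $l=1$, the expectation is zero.

*Layer $p$.* Here $z=m+u_1a_1+u_2a_2$ with $m=\sqrt2u_0/\rho$. On one class $z$ takes the values $m\pm t$, and on the other $m\pm t'$, where $t\ge t'$ are the numbers $|u_1\pm u_2|$. Write the corresponding values of $\phi$ as $\bar m\pm\bar t$ and $\bar m'\pm\bar t'$. Then
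$$\|\mathbb E[B^{p+1}\phi]\|^2=\kappa^2\big(2\phi_1^2+2\phi_2^2+4\chi^2\phi_3^2\big)=\kappa^2\Gamma,\qquad\Gamma=\bar t^2+\bar t'^2+\chi^2(\bar m-\bar m')^2.\tag{B.1}$$
The inequality to be proved is therefore
$$(1+\rho^2/2)\,\Gamma\le t^2+t'^2+\rho^2m^2.\tag{B.2}$$

- If $m\ge t$, then $\Gamma=t^2+t'^2$. So (B.2) holds, with equality exactly when $m=t=t'$. These are the nonnegative multiples of the rows of $US$.
- If $0\le m<t$, put $e=(t-m)/2\le t/2$. Then $\bar t=t-(1-\alpha)e$, $\bar t'\le t'$ and $|\bar m-\bar m'|\le(1-\alpha)e$. Hence
$$\Gamma\le t^2+t'^2-\tfrac12(1-6\alpha-3\alpha^2)te\le t^2+t'^2-t(t-m)/49.$$
Since $\rho^2(t^2-m^2)\le t(t-m)/50$, (B.2) is strict.
- If $m<0$, then $\bar t\le(1+\alpha)t/2$, $\bar t'\le t'$ and $|\bar m-\bar m'|\le(1-\alpha)t/2$. Hence
$$\Gamma\le\tfrac34(1+\alpha)^2t^2+t'^2\le\tfrac{48}{49}t^2+t'^2,$$
and (B.2) is again strict.

For item 3, the entry of $V_{p+1}^\top B^{p+1}$ at a kink pair is $-\sqrt2\kappa^2$.

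For item 4, by symmetry take $\omega=(2+\rho^2a_1)/(2+\rho^2)$. Orthogonality means $2u_1+\rho^2m=0$. The function $\omega z$ then has coefficients
$$(\phi_1,\phi_2,\phi_3)=\frac{u_2}{2+\rho^2}(0,2,\rho^2).$$
By the first identity in (B.1), the squared norm in item 4 is $u_2^2(2+\chi^2\rho^4)/(2+\rho^2)$. This is less than $\|u\|^2$, because $\chi^2\rho^2<1$.

*Layer $p+1$.* Write $U^\top u=(m/\sqrt2,u_1,u_2)$ and define $t,t'$ as before. The linear part of $\sigma$ averages to zero against $y$, so
$$|\Psi_{p+1}(u)|=\frac{\max\{|m|,t\}-\max\{|m|,t'\}}{\sqrt2}\le\frac{t-t'}{\sqrt2}\le\sqrt{u_1^2+u_2^2}\le\|u\|.$$
Equality holds exactly when $t'=m=0$ and $u$ is in the range of $U$. These are the multiples of the rows of $V_{p+1}$, which come in opposite pairs. Item 3 holds because $y_ay_b=-1$ at kink pairs. By item 1, the expectation in item 4 is zero. ∎

## Appendix C. Local Optimality of the Trap

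We first vary only the core. For core weights $V'$, let $f'$ be the gated output. Let $R(V')$ collect the eight numbers $yf'(x)-\bar q$ and the preactivations at all kink pairs. Put
$$\mathcal L(V')=\tfrac12\|V'\|^2-\lambda\mathbb E[yf'-\bar q].$$
Both $\mathcal L$ and $R$ are polynomial. Both are invariant under orthogonal changes of basis in the hidden layers $l<p$. Let $\Omega$ be the orbit of $V$ under these changes.

**Lemma C.1.** *For large $C_0$, we have $\mathcal L+C_0\|R\|^2\ge\frac12\|V\|^2$ near $V$, with equality only on $\Omega$.*

*Proof.* Lemma B.1(1) gives $\nabla\mathcal L(V)=0$. It suffices to show that, on the kernel of the differential $dR(V)$, the Hessian of $\mathcal L$ is nonnegative and vanishes only in directions tangent to $\Omega$. The usual augmented Lagrangian argument then makes the Hessian of $\mathcal L+C_0\|R\|^2$ positive definite on the normal space of $\Omega$, and invariance gives the lemma.

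*The kernel.* Let $(XV)_l=X_lV_l-V_lX_{l-1}$, where $X_0=X_L=0$, $X_l$ is any $3\times3$ matrix for $1\le l<p$, and $X_p,X_{p+1}$ are diagonal. Let $\mathcal N$ be spanned by two kinds of perturbation:

- those of $V_1$ that vanish on $e_0,\dots,e_3$;
- those of $V_{p+1}$ whose rows are multiples of $e_\perp=(1,1,-1,-1)/2$, which spans the kernel of $U^\top$.

We claim that every vector in $\ker dR(V)$ has the form $XV+N$ with $N\in\mathcal N$.

The variation of each row of $V_p\cdots V_1$ vanishes at four kink points. These span $e_3$ and a plane in $\operatorname{span}(e_0,e_1,e_2)$. On the span of the trap, the variation is thus a multiple of that row, and we remove it using $X_p$.

The product now has zero variation on that span. Since $V_p\cdots V_2$ is injective, the variation of $V_1$ vanishes on $e_3$. Since $S$ is invertible, we can remove the variations of $V_1,\dots,V_{p-1}$ in order, using $\mathcal N$ and $X_1,\dots,X_{p-1}$. The variation of $V_p$ is then zero.

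The variation of row $b$ of $V_{p+1}$ vanishes on two independent vectors $U\zeta$. It is therefore a combination of that row and $e_\perp$, and we remove it using $X_{p+1}$ and $\mathcal N$. Finally, the margin equations give $\dot V_{L,b}=\alpha\dot V_{L,-b}$ for all $b$, so $\dot V_L=0$. This proves the claim.

*The Hessian.* The skew parts of the $X_l$ give directions tangent to $\Omega$, which lie in the kernel of the Hessian. So let all $X_l$ be symmetric, and put $Y=XV$. The margins are constant along $t\mapsto e^{tX}(V+tN)$. The Hessian in the direction $Y+N$ is therefore
$$\frac{d^2}{dt^2}\Big|_{t=0}\tfrac12\|e^{tX}(V+tN)\|^2=2\|Y\|^2-4\|Y_{\mathcal N}\|^2+\|N+2Y_{\mathcal N}\|^2,$$
where $Y_{\mathcal N}$ is the projection of $Y$ onto $\mathcal N$. Only $Y_{p+1}$ contributes to this projection.

Write $X_p=\operatorname{diag}(k_1,\dots,k_4)$. Row $b$ of $Y_{p+1}$ has components
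$$-\tfrac\kappa4\big(b_1(k_1-k_2)\mp b_2(k_3-k_4)\big)$$
along the orthonormal vectors $e_\perp$ and $(1,1,1,1)/2$, respectively. Their squares have equal sums over $b$, so $2\|Y_{\mathcal N}\|^2\le\|Y_{p+1}\|_F^2$. The Hessian is thus at least
$$2\sum_{l\ne p+1}\|Y_l\|_F^2+\|N+2Y_{\mathcal N}\|^2.$$
If this vanishes, then successively $X_1=\dots=X_p=0$, and $Y_L=0$ gives $X_{p+1}=0$. Hence $Y=N=0$. ∎

**Proof of Proposition 5.2.** Let $\theta^\circ$ be given by the matrices $Q_l$. Let $\theta$ satisfy the two conditions, and put $r=\|\theta-\theta^\circ\|$. Constants $c,C>0$ and those implicit in $O(\cdot)$ do not depend on $\theta$.

*Step 1: classify the neurons.* For neuron $j$ in layer $l$, let $\nu_j$ be the norm of its pair of incoming and outgoing weight vectors $(w^{\rm in},w^{\rm out})$. Put $u_j=Q_{l-1}^\top w^{\rm in}$ and $v_j=Q_{l+1}^\top w^{\rm out}$. Consider the closed cone
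$$K_l=\{(Q_{l-1}u,\,Q_{l+1}\Psi_l(u)):\|\Psi_l(u)\|=\|u\|\}.$$
By Lemma B.1(2), it contains the neurons of $\theta^\circ$. For $l\ge p$, it consists of four rays, one for each type.

Fix a small $\delta_0>0$. Call $j$ *aligned* if $\nu_j>0$ and its normalized pair is within $\delta_0$ of a unit vector of $K_l$. Give it the type and gate $\omega_j$ of that vector. Call all other neurons *stray*. For small $r$, the neurons that are nonzero in $\theta^\circ$ are aligned, so strays have $\nu_j\le r$.

By Lemma B.1(2), the continuous function $\frac14(\|u_j\|^2+\|v_j\|^2+\nu_j^2)-\langle v_j,\Psi_l(u_j)\rangle$ is nonnegative and vanishes only on $K_l$. By compactness, every stray satisfies
$$\langle v_j,\Psi_l(u_j)\rangle\le\tfrac14(\|u_j\|^2+\|v_j\|^2+\nu_j^2)-c\nu_j^2.\tag{C.1}$$

*Step 2: freeze the aligned neurons.* Let $z_j$ be the preactivations of $\theta$. For aligned $j$, put $\epsilon_j=\sigma(z_j)-\omega_jz_j\ge0$. Define
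$$E_0=\lambda\mathbb E[yf-\bar q]\ge0,\qquad E_1=\mathbb E\sum_{j\text{ aligned}}\nu_j\epsilon_j.$$

By Lemma B.1(3) and compactness, there is $c_1>0$, independent of $\delta_0$, with the following property. For every unit vector of $K_l$ and every trap point,
$$|\langle u,h^{l-1}(x)\rangle|\ge c_1\qquad\text{or}\qquad\langle\Psi_l(u),B^{l+1}(x)\rangle\le-c_1.$$
For small $\delta_0$ and $r$, the first alternative gives $\epsilon_j(x)=0$ for any neuron aligned with that vector.

Replace the aligned neurons by gated units, one layer at a time from the top. Consider the step at layer $l$. Every generalized gradient of $\lambda y$ times the output, with respect to the preactivations of layer $l+1$, equals $Q_{l+1}B^{l+1}(x)+O(r)$. This is because the unfrozen neurons above layer $l$ have weights $O(r)$.

Wherever $\epsilon_j(x)>0$, the derivative with respect to the output of neuron $j$ is therefore at most $-c_1\nu_j/2$. Freezing lowers that output by $\epsilon_j(x)$. The resulting network $\tilde f$ satisfies
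$$\lambda\mathbb E[y\tilde f-\bar q]\ge E_0+cE_1.\tag{C.2}$$
Its preactivations and output differ from those of $\theta$ by $O(E_1)$.

*Step 3: extract a core.* For $l=1,\dots,L-1$ in order, define $\tilde Q_l$ as follows, starting from $\tilde Q_0=I$. For each type $\tau$, let $V_{l,\tau}$ be the rows of $V_l$ of that type. Let $A$ be the matrix $W_l\tilde Q_{l-1}V_{l,\tau}^\top$ with all rows set to zero except those of aligned neurons of type $\tau$. Take $A(A^\top A)^{-1/2}$ as the columns of $\tilde Q_l$ of type $\tau$.

At $\theta^\circ$ this construction returns $Q_l$. Hence $\tilde Q_l=Q_l+O(r)$. Row $j$ of $\tilde Q_l$ is $O(\nu_j)$, and for $l\ge p$ its entries are nonnegative.

Within each type, complete these columns to an orthonormal basis. Changing to this basis preserves $\tilde f$ and the norm. The columns of $\tilde Q_l$ give *core units*, with weights $V'=V+O(r)$ between them. Inputs and the output count as core units. Call the other basis vectors *idle units*. Their weights are $O(r)$.

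From now on, $u_j$ and $v_j$ denote the weights joining an idle or stray unit to core units, and $\nu_j$ is the norm of all its weights. For strays, this changes (C.1) by $O(r\nu_j^2)$, so (C.1) persists with a smaller $c$. An idle unit has $V_{l,\tau}u_j=0$ by construction. By Lemma B.1(4), it also satisfies (C.1), with its gate in place of $\sigma$.

*Step 4: delete the other units.* Put $D=\|\theta\|^2-\|V'\|^2$. Summing over idle and stray units,
$$\sum_j\tfrac14(\|u_j\|^2+\|v_j\|^2+\nu_j^2)=\frac D2,\qquad D\le\sum_j\nu_j^2\le2D.$$
Such a unit has preactivation $\langle u_j,h^{l-1}\rangle+O(r\nu_j)$, and it acts on the next core layer through $v_j$. Deleting these units therefore changes the core preactivations and the output by $O(D)$. Since the gated core is linear, summing (C.1) gives
$$\lambda\mathbb E[y\tilde f-yf']\le(\tfrac12-c)D+O(rD).\tag{C.3}$$

If a type and a point $x$ form a kink pair, then $\alpha<\omega(x)<1$. So $|z_j(x)|\le C\epsilon_j(x)$ for all aligned neurons of that type. Since row $j$ of $\tilde Q_l$ is $O(\nu_j)$, we conclude that
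$$\|R(V')\|\le C(E_0+E_1+D).\tag{C.4}$$

*Step 5: conclude.* Let $H=\mathcal L(V')+C_0\|R(V')\|^2-\frac12\|V\|^2$, which is nonnegative by Lemma C.1. By (C.2)–(C.4), for small $r$,
$$0\ge\tfrac12\|\theta\|^2-\tfrac12\|V\|^2\ge H+c(E_0+E_1+D)-C(E_0+E_1+D)^2.$$
Since $E_0+E_1+D=O(r)$, all of $H,E_0,E_1,D$ vanish.

From $H=D=0$ we get $W_l=\tilde Q_lV_l\tilde Q_{l-1}^\top$, after absorbing orthogonal matrices into $\tilde Q_l$ for $l<p$. From $E_1=0$, the preactivations in the layers $l<p$ are nonnegative on the trap. Thus $\theta\in\mathcal O_\rho$. ∎

## Appendix D. Memorization and Test Error

**Proof of Lemma 5.3.** *The target function.* Let $r=\xi_1/\xi_0$. Predicting the less likely label given $r$ has error at least $1/2$. Since $r$ has no atoms, we can approximate this rule and then alter it near finitely many points. We obtain a continuous piecewise linear function $G$, compactly supported in $\mathbb R\setminus\{0\}$, and a number $s_0>0$ such that:

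- $y\,rG(r)>0$ at the points of $T$ of the first kind;
- $|\xi_1|\ge s_0$ on $T$;
- $\Pr_{\mathcal D_0}[\,y\,rG(r)\le0\text{ and }|\xi_1|\ge s_0\,]\ge(1-\varepsilon)/2$.

With knots $r_j\ne0$, write $G(r)=(1-\alpha)\sum_jc_j\max\{r/r_j-1,0\}$. Compact support gives $\sum_jc_j=\sum_jc_j/r_j=0$. Consequently $G(r)=\sum_jc_j\sigma(1-r/r_j)$.

*The network.* For small $\tau>0$, put
$$w_j=\sqrt{\tau|c_j|}\,(1,-\rho/r_j,\operatorname{sign}c_j)^\top,\qquad J=\Big(I-\sum_jw_jw_j^\top\Big)^{1/2}.$$
The two vanishing sums show that $J$ does not mix the last coordinate with the first two.

Let $Q_1$ consist of the rows of $UJ$ and the rows $w_j^\top$. Let $Q_l=U$ for $1<l<p$, and let $Q_p=Q_{p+1}=I$. All these matrices have orthonormal columns. On the trap, the direction of $S^lPx$ tends to $(1,0,0)$ as $\rho\to0$, for each $l<p$. So these matrices define a network in $\mathcal O_\rho$ when $\tau$ and $\rho$ are small.

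*Its output.* Put $\Phi(z)=U^\top\sigma(Uz)$, $z^1=Q_1^\top\sigma(Q_1SPx)$, and $z^l=\Phi(Sz^{l-1})$ for $2\le l\le p$. Direct substitution gives
$$f(\theta,x)=\sqrt2\kappa^2(1-\alpha)\operatorname{sign}(z_1^pz_2^p)\min\{|z_1^p|,|z_2^p|\}.$$
If $z_0\ge0$, then $\Phi(z)_0\ge0$. For $j=1,2$, the coordinate $\Phi(z)_j$ then has the sign of $z_j$ and magnitude at least $|z_j|/2$. It thus suffices to control $z^1$.

As $(\tau,\rho)\to0$, uniformly on the unit ball,
$$z^1\to\Phi(0,\xi_1,\xi_2)=\Big(\frac{(1-\alpha)(|\xi_1|+|\xi_2|)}{2\sqrt2},\ \frac{1+\alpha}2\xi_1,\ \frac{1+\alpha}2\xi_2\Big).$$
Fix $\tau$ small. For all small $\rho$, on $\{|\xi_1|\ge s_0\}$ we have $z^1_0>0$ and $\operatorname{sign}(\xi_1)z^1_1\ge s_0/4$. The points of the second kind have $yf$ bounded below by a positive constant.

If $\xi_2=0$ and $\xi_0>0$, the rows of $UJ$ contribute nothing to $z_2^1$, and
$$z^1_2=\tau\rho\,\xi_0\,G(r).$$
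On $\{|\xi_1|\ge s_0\}$ the output then has the sign of $rG(r)$, which gives the error bound. Moreover, $yf\ge c\rho$ on $T$ for a constant $c>0$ independent of $\rho$. This exceeds $q_\rho=O(\rho^p)$ for small $\rho$, because $p\ge2$. ∎

**Proof of Theorem 4.3.** Write $x_\pm=\mu e_0\pm\Delta_0e_3$, with $e_0,e_3$ orthonormal. Since $\langle x_+,x_-\rangle>0$, we have $\mu>\Delta_0>0$. Let $e_2$ be a unit normal to the hyperplane, and let $e_1$ be a unit vector orthogonal to $e_0,e_2,e_3$. Admissibility gives the hypotheses of Lemma 5.3 on $\mathcal D_0$.

Choose $0<\Delta_2<\Delta_1<\Delta_0$, both within $\varepsilon/2$ of $\Delta_0$. For small $\rho$, the trap lies in the unit ball and satisfies $\|x-x_y\|\le\varepsilon$.

Let $n_k=2^{k^2+k}$. We choose $\rho_1,\rho_2,\dots$ inductively. Draw $n_k$ points from $\mathcal D_0$, and let $T$ consist of these points and the traps $\mathcal G_{\rho_j}$ with $j<k$. Almost surely, the conclusion of Lemma 5.3 holds for all small $\rho$. For fixed $\rho$, the samples for which it holds form an open set. By Fatou's lemma, we can choose $\rho_k\le\min\{1/n_k,1/10\}$, small as above, so that it holds with probability at least $1-2^{-k}$.

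Let $\mathcal D'$ pick $k$ with probability proportional to $2^{-k^2}$ and then pick a uniform point of $\mathcal G_{\rho_k}$. Generate a sample from $\mathcal D$ by drawing $n_k$ points from $\mathcal D_0$ and replacing each, with probability $\varepsilon$, by a draw from $\mathcal D'$.

The expected number of copies of each point of $\mathcal G_{\rho_k}$ is of order $2^k$. The expected number of points from later traps is $O(2^{-k})$. With probability tending to one, the sample therefore contains $\mathcal G_{\rho_k}$ and is contained in $\mathcal G_{\rho_k}\cup T$, and Lemma 5.3 supplies a network $\theta\in\mathcal O_{\rho_k}$.

On this event $q(\theta)=q_{\rho_k}$. The other training points only shrink the feasible set, so Proposition 5.2 shows that $\theta$ is a wide local maximum. Its error under $\mathcal D$ is at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$.

Each layer has squared Frobenius norm $2+\rho_k^2$ and spectral norm at least one. This gives the stable rank bound, and also $\gamma(\theta)\le q_{\rho_k}\le1/n_k$.

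Finally, fix a widening of $\theta$. Let $A$ be the set of directions of those networks in $\mathcal O_{\rho_k}$ that have $q=q_{\rho_k}$ on the whole sample. By Proposition 5.2, $A$ satisfies the hypothesis of Lemma 5.4(2). Every element of $A$ is a wide local maximum with $W_1e_3=0$. This proves the third item. ∎

## Appendix E. Stability of Gradient Descent

We use the differential inclusion of Schechtman and Schreuder (2025) and a non-escape argument in the style of Davis et al. (2020) and Josz and Lai (2023).

Let $q_i(\theta)=y_if(\theta,x_i)$. Let $D_i(\theta)$ be the set of backpropagation gradients of $q_i$ over all choices of slopes in $[\alpha,1]$ at the kinks. This set-valued map is semialgebraic, locally bounded and $(L-1)$-homogeneous, and it has a closed graph. Its elements satisfy $\langle g,\theta\rangle=Lq_i(\theta)$.

For a unit vector $u$, let $E(u)$ be the convex hull of the sets $D_i(u)$ with $q_i(u)=M(u)$. Along any absolutely continuous curve on the sphere, for almost every time,
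$$\tfrac d{d\tau}M(u)=\langle g,\dot u\rangle\qquad\text{for all }g\in E(u)\tag{E.1}$$
(Bolte and Pauwels, 2021). Call $u$ *critical* if $LM(u)u\in E(u)$.

The critical set is semialgebraic, so it has finitely many components, each connected by rectifiable paths. By (E.1), $M$ is constant on each component. Hence there are finitely many critical values.

In this setting, the main theorem of Schechtman and Schreuder (2025) and the proposition preceding it state the following. If $\liminf_tM(\theta^{(t)})>0$, then the loss tends to zero, $M(\theta^{(t)})$ converges, and every limit direction is critical.

**Lemma E.1.** *Let $0<M_1<M_2$, where $M_2$ is not a critical value. If $\|\theta^{(0)}\|$ is large enough and $M(\theta^{(0)})\ge M_2$, then $M(\theta^{(t)})\ge M_1$ for all $t$. The distance between consecutive directions tends to zero, uniformly in $t$, as $\|\theta^{(0)}\|\to\infty$.*

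*Proof.* Write $\theta^{(t)}=R_tu_t$ with $\|u_t\|=1$. A step has the form $\theta^{(t+1)}=R_t(u_t+\eta_tg_t)$, where $g_t\in\sum_i\pi_iD_i(u_t)$ and the probability vector $\pi$ is proportional to $(|\ell'(q_i(\theta^{(t)}))|)_i$.

While $M(u_t)\ge M_1$, the norm $R_t$ increases, and
$$\eta_t\le R_t^{L-2}e^{-M_1R_t^L},\qquad\pi_i\le2e^{-R_t^L(q_i(u_t)-M(u_t))},$$
$$u_{t+1}=u_t+\eta_t(g_t-\langle g_t,u_t\rangle u_t)+O(\eta_t^2).$$
As $R_0\to\infty$, the steps $\eta_t$ tend to zero and the pairs $(u_t,g_t)$ approach the graph of $E$, uniformly over these times.

Suppose there are runs with $R_0\to\infty$ along which $M$ falls below $M_1$. In each run, start from the last time with $M\ge M_2$ before the first such fall. Interpolate the directions linearly with time increments $\eta_t$. Since $M$ is Lipschitz, the fall takes at least some fixed time $\tau_0>0$.

By the Arzelà–Ascoli theorem and the convergence theorem for differential inclusions (Aubin and Cellina, 1984, Section 1.4), a subsequence converges on $[0,\tau_0]$ to a solution of
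$$\dot u\in\{g-\langle g,u\rangle u:g\in E(u)\}.$$
This solution starts at $M=M_2$ and satisfies $M\le M_2$ throughout. By (E.1), $\frac d{d\tau}M=\|\dot u\|^2$. The solution is therefore constant, and $M_2$ is a critical value, which is a contradiction. ∎

**Proof of Lemma 5.4.** (1) Choose $u'$ near $u$ with $M(u')>M(u)$. Apply Lemma E.1 with $M(u)<M_1<M_2<M(u')$. The margin then converges to a critical value above $M(u)$. Let $M^+$ be the smallest critical value above $M(u)$.

(2) Choose $r>0$ such that $M<M^*$ wherever $0<\operatorname{dist}(\cdot,A)\le2r$. Choose $0<M_1<M_2<M^*$ so that $[M_1,M^*)$ contains no critical value and $M<M_1$ on the shell $r\le\operatorname{dist}(\cdot,A)\le2r$.

Start with $\operatorname{dist}(u_0,A)<r$, $M(u_0)>M_2$ and large norm. By Lemma E.1, the directions can neither enter the shell nor jump over it. The loss therefore tends to zero, and every limit direction is critical with value in $[M_1,M^*]$. That value must be $M^*$, so the direction lies in $A$. ∎
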